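# Competitive Seeding-Quality Games with Small Budgets: Convergence, Persistent Oscillations and a Tight Bound on Market Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-stage seeding-quality game of Mei and Bullo, $R$ companies compete on a social network of $n$ individuals and play the Nash equilibrium of each stage. Mei and Bullo proved that market shares converge to budget shares when every budget exceeds a threshold proportional to $n$. We determine how much of this conclusion survives below the threshold. If the budgets take at most two distinct values, convergence always holds. For every vector of budget shares with at least three distinct values, we construct networks on which, from an open set of initial conditions, the system never converges and all market shares stay within any prescribed distance of $1/R$. This is the worst possible outcome for the richest company, which we prove always obtains at least $1/R$ asymptotically. The budgets in the construction are a small constant times $n$, while a large constant times $n$ guarantees convergence on every network. The linear order of the threshold is therefore optimal.

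**Keywords:** competitive propagation, multi-stage game, seeding, product quality, boundary equilibrium, non-convergence

## 1 Introduction

*a) Motivation and problem description:* Does a company with most of the money end up with most of the market? Mei and Bullo [1] studied this question for companies that repeatedly divide their budgets $c_1,\dots,c_R$ between seeding individuals and improving quality. In their model, $\alpha_i$ is the open-mindedness of individual $i$, and $\gamma$ is the weight of social contacts relative to seeding. Assume that, for every $r$,

$$c_r>\max\Big\{n\gamma\frac{\sum_i(1-\alpha_i)}{\sum_i\alpha_i},\ \Big(\frac{n}{\min_i\alpha_i}-1\Big)\gamma\Big\}.\tag{1}$$

Then every company seeds every individual, and each adoption probability converges to the corresponding budget share [1, Theorem 17]. We call this convergence the *budget-share law*.

Condition (1) excludes campaigns that can afford to reach only part of a population. The stage equilibrium can then lie on the boundary of the action space, a case left as future work in [1]. We ask whether (1) is needed for the law, and how badly the law can fail without it.

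*b) Literature review:* The closest work is [1], whose arXiv formulation and numbering we use. Fazeli, Ajorlou and Jadbabaie [2] studied the seeding-quality trade-off for two companies. Goyal, Heidari and Kearns [3] studied how a one-shot contagion game amplifies differences in budget. Varma et al. [4] analyzed repeated marketing campaigns by two companies.

Each stage of our game is a lottery Blotto game with head starts; see Friedman [5] and, for recent multi-player variants, Maljkovic, Nilsson and Geroliminis [6]. Our treatment of a single stage uses Rosen's standard method [7]. Non-convergence is known for learning and best-response dynamics in related games [8, 9]. There the players adjust out of equilibrium in a fixed game. Here they play the unique equilibrium exactly at every stage, and the oscillation is carried by the network. We know of no earlier result on the budget-share law without (1).

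*c) Contribution:* Firstly, we classify the budget shares for which the law holds on all networks and at all budget levels. They are exactly those with at most two distinct values.

Secondly, we give a tight bound on the failure of the law. With three or more distinct budgets, a suitable network and total budget hold the richest company below $1/R+\varepsilon$ forever, even if it owns 99% of the money. No network can hold it asymptotically below $1/R$.

Thirdly, we show that the worst-case budget needed for the law is of order $n\gamma$. Our examples have budgets of this order. Conversely, the law holds whenever the companies other than the richest have at least $10n\gamma$ in total, however small the $\alpha_i$ are.

*d) Organization:* Section 2 describes the model. Section 3 proves the positive results. Section 4 contains the main construction, and Section 5 concludes.

## 2 Model Description and Notations

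*a) Social network:* The network is a connected, undirected, unweighted graph on $n\ge2$ nodes, without self loops. Node $i$ has open-mindedness $\alpha_i\in(0,1)$ and a probability vector $p_i(t)\in\mathbb R^R$, where $R\ge2$. The state is $P(t)=(p_{ir}(t))$. At stage $t$, let $\beta_i$ be the average of $p_{i'}(t-1)$ over the neighbors $i'$ of $i$.

*b) Actions and pay-offs:* Company $r$ chooses seeding $x_{ir}\ge0$ and quality investment $w_r\ge0$, subject to $\sum_ix_{ir}+w_r\le c_r$, where $c_r>0$. We measure money in units of $\gamma$, so $\gamma=1$ in all proofs. Put

$$T_i=1+\sum_rx_{ir},\qquad q_i=\frac{\beta_i+x_i}{T_i},\qquad W=\sum_rw_r,\qquad g=\frac wW,$$

with $g=0$ if $W=0$. The new state is

$$p_i(t)=\alpha_iq_i+(1-\alpha_i)g,$$

and the pay-off of company $r$ is $\sum_ip_{ir}(t)$. At every stage the companies play a pure Nash equilibrium of this game.

*c) Notations:*

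| Symbol | Meaning |
|---|---|
| $C$, $s$ | total budget $\sum_rc_r$, and budget shares $c/C$ |
| $Q$ | $\sum_i(1-\alpha_i)$ |
| $V_1,\dots,V_L$ | classes of companies with equal budgets, from richest to poorest |
| $\mathbf 1$, $\mathbf 1_U$ | all-ones vector, and indicator vector of a set $U$ |
| $\langle v\rangle$, $\langle v\rangle_U$ | sum of all entries of $v$, and sum of the entries in $U$ |
| $\lVert v\rVert$ | the $\ell_1$ norm |
| $\tau(\mu)$, $\varphi(\mu)$ | $(R-1)/\langle\mu\rangle$ and $\tau(\mu)\mu$, for a positive vector $\mu$ |

## 3 Nash Equilibrium and Asymptotic Behavior with Arbitrary Budgets

### 3.1 The equilibrium at each stage

We describe the equilibrium by the multipliers $\mu_r$ of the budget constraints, which we call *prices*.

**Lemma 1 (Stage equilibrium).** *Each stage has a unique pure Nash equilibrium, which is continuous in the state. It exhausts all budgets, and there is a positive price vector $\mu$ such that, with $\tau=\tau(\mu)$,*

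$$g_r=1-\tau\mu_r>0,\qquad W=\tau Q,\qquad q_{ir}=\max\Big\{\frac{\beta_{ir}}{T_i},\,1-\frac{\mu_rT_i}{\alpha_i}\Big\}.\tag{2}$$

*Conversely, any profile that satisfies (2) and exhausts all budgets is the equilibrium. Moreover,*

$$T_i\ge\alpha_i\tau,\qquad x_{ir}>0\ \Rightarrow\ q_{ir}\le g_r,\qquad q_{ir}\le\max\{\beta_{ir},g_r\}.\tag{3}$$

*Proof.* Where $W>0$, the pay-off of $r$ is concave in its own action. Its derivatives are $\alpha_i(1-q_{ir})/T_i\le1$ in $x_{ir}$ and $Q(1-g_r)/W$ in $w_r$.

*Existence.* Every equilibrium has $W\ge W_0=\min\{Q/2,\min_rc_r\}$. Indeed, if $W=0$, an arbitrarily small transfer to quality is profitable. If $0<W<W_0$, a company with $g_r\le1/2$ has quality derivative above $1$ and has money to transfer.

The same bound holds in the game restricted to $w_r\ge\epsilon>0$. That game has compact convex action sets and continuous pay-offs, concave in the player's own action, so it has an equilibrium [7]. Take a limit point as $\epsilon\to0$. By continuity, no deviation with $w_r>0$ is profitable. A deviation with $w_r=0$ earns no more than a limit of such deviations. Hence the limit point is an equilibrium. The same argument shows that limits of equilibria along convergent sequences of states are equilibria, so continuity will follow from uniqueness.

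*Characterization.* At least two companies invest in quality. If only $r$ did, it could lower $w_r$ at no loss, so all its seeding derivatives would vanish. Then $q_{ir}=1$ for every $i$. Any other company would spend and earn nothing, and could gain by investing.

Thus all quality derivatives are positive, all budgets are exhausted, and the Karush–Kuhn–Tucker conditions hold with positive multipliers. With $\tau=W/Q$, they give the formula for $q_{ir}$ and $g_r=(1-\tau\mu_r)^+$. Since

$$\sum_r(1-\mu_rT_i/\alpha_i)^+\le1=\sum_r(1-\mu_r\tau)^+,$$

we have $T_i/\alpha_i\ge\tau$, and (3) follows. A company that seeds has $g_r\ge q_{ir}>0$, and one that does not has $w_r=c_r$. So $g$ is positive and $\tau=\tau(\mu)$. The converse follows from concavity.

*Uniqueness.* For nonnegative vectors $y=Tq$ and $y'=T'q'$ with sums $T,T'>0$,

$$\sum_r\Big(\frac{1-q_r}T-\frac{1-q'_r}{T'}\Big)(y_r-y'_r)=-\|q-q'\|_2^2-\frac{(T-T')^2}{TT'}(1-q^\top q').$$

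Given two equilibria, apply this identity to each $\beta_i+x_i$ with weight $\alpha_i$, and to $w$ with weight $Q$. The first-order conditions make the weighted sum nonnegative, so every term vanishes. Hence $g$, $W$ and all $q_i$ agree. So does $T_i$, unless $q_i$ is a vertex of the simplex. In that case nobody seeds $i$, and $T_i=1$ in both equilibria. ∎

For any positive $\mu$, the last formula in (2), together with $\langle q_i\rangle=1$, determines a unique $T_i\ge1$. We call the resulting $q_i$ and $x_i=T_iq_i-\beta_i$ the *response* of node $i$ to $\mu$. It is continuous in $\mu$, and $T_i\le\max\{1,1/\min_r\mu_r\}$.

### 3.2 Asymptotic behavior

**Theorem 2 (Guarantees on every network).** *For all positive budgets and every initial state:*

*i) the only fixed point of the system is $p_i=s$ for all $i$;*

*ii) if $c_r\ge c_l$, then $\liminf_t\,(p_{ir}(t)-p_{il}(t))\ge0$ for every $i$. In particular, a richest company $r$ has $\liminf_tp_{ir}(t)\ge1/R$;*

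*iii) if $L\le2$, then $p_i(t)\to s$ for every $i$;*

*iv) if $C-\max_rc_r\ge10n\gamma$, then $\max_i\|p_i(t)-s\|\le(7/8)^t\max_i\|p_i(0)-s\|$.*

*Proof.* i) A fixed point exists by Brouwer's theorem. At any fixed point, (3) and $\alpha_i<1$ rule out $\max_ip_{ir}>g_r$. Hence $p_i=\beta_i=q_i=g$ and $x_i=(T_i-1)g$. Summing all investments gives $c=Cg$.

ii) The set $\Omega$ of limit points of the trajectory is compact, and the continuous update maps it onto itself. In particular, its elements have positive entries. Suppose that the maximum $\lambda$ of $(1-p_{ir})/(1-p_{il})$, over $\Omega$ and $i$, exceeds $1$. Define the linear functional

$$\ell(v)=\langle v\rangle-v_r-\lambda(\langle v\rangle-v_l).$$

Consider a stage starting in $\Omega$, so that $\ell(\beta_i)\le0$ for all $i$.

Suppose $\mu_r\ge\lambda\mu_l$. Then $\ell(w)\ge0$. Wherever $r$ seeds, (2) gives $\ell(q_i)\ge0$, and hence $\ell(x_i)\ge0$. Thus $v=w+\sum_{i:x_{ir}>0}x_i$ satisfies $\ell(v)\ge0$. But $v_r=c_r\ge c_l\ge v_l$ implies $\ell(v)<0$, a contradiction.

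Therefore $\mu_r<\lambda\mu_l$, so $\ell(g)<0$. Also $T_i-\beta_{ir}\le\lambda(T_i-\beta_{il})$, so (2) gives $\ell(q_i)\le0$. All ratios in the next state are then strictly below $\lambda$. This is impossible, since $\Omega$ is mapped onto itself.

iii) By ii), companies in one class have equal adoption probabilities on $\Omega$. By uniqueness they also act alike there. This settles $L=1$.

For $L=2$, let $V$ be either class, and suppose that $M=\max_{\Omega,i}\langle p_i\rangle_V>\langle s\rangle_V$. Consider a stage starting in $\Omega$. If $\langle g\rangle_V\ge M$, then $\langle x_i\rangle_V\ge M(T_i-1)$ for all $i$. This is clear when the other class does not seed $i$. When it does, (3) gives $\langle q_i\rangle_V\ge M\ge\langle\beta_i\rangle_V$. Summing investments yields $\langle s\rangle_V\ge M$, a contradiction.

So $\langle g\rangle_V<M$, and by (3) the next state has $\langle p_i\rangle_V<M$ for all $i$. This is again impossible. Thus $\langle p_i\rangle_V\le\langle s\rangle_V$ on $\Omega$ for both classes, which forces $p_i=s$.

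iv) Put $u_i=\beta_i-g$ and $v_i=T_i(q_i-g)$. If $r$ seeds $i$ then $v_{ir}\le0$, and otherwise $v_{ir}\le u_{ir}$. Both vectors sum to zero, so $\|v_i\|\le\|u_i\|\le2$ and their entries lie in $[-1,1]$. The budget equations give

$$C(g-s)=\sum_i(u_i-v_i).$$

Let $d=\max_i\|p_i-s\|$ before the stage. Then $\|g-s\|\le(d+\|g-s\|)/5$, so $\|g-s\|\le d/4$ and $\|u_i\|\le5d/4$. Also $1-g_r\ge(C-c_r-2n)/C\ge8n/C$.

Suppose $\tau<2$. If $r$ seeds $i$, then (2) gives $1\ge-v_{ir}\ge T_i(T_i/2-1)(1-g_r)$. Hence $(T_i-1)^2\le1+C/(4n)$ at every node. From $C=\tau Q+\sum_i(T_i-1)$ we get

$$C/n\le2+\sqrt{1+C/(4n)},$$

which is false for $C/n\ge10$. So $\tau\ge2$. By (3), the new state satisfies

$$\|p_i-s\|\le\frac{\alpha_i}{T_i}\|u_i\|+\|g-s\|\le\frac{5d}8+\frac d4=\frac{7d}8.\qquad∎$$

## 4 Persistent Oscillations with Three Budget Levels

**Theorem 3 (Failure of the budget-share law).** *Let $s$ be a positive probability vector with at least three distinct entries, and let $\varepsilon>0$. There is $a_0=a_0(s,\varepsilon)>0$ such that, for infinitely many $n$, there exist a connected network on $n$ nodes, values $\alpha_i\in[a_0,1)$, and budgets $c=Cs$ with $C\ge a_0n\gamma$, with the following property. For every $P(0)$ in a nonempty open subset of the state space, $P(t)$ does not converge, and*

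$$|p_{ir}(t)-1/R|<\varepsilon\qquad\text{for all }i,\ r\text{ and }t\ge0.$$

The construction uses the fact that, by (2), the quality shares reveal the prices. A small group of individuals follows quality, and chains of other groups store and transform past values of $g$. These chains feed large populations of leaves, which absorb almost all the money. Each population is worth seeding only at one phase of a cycle, and only for a chosen set of companies. Richer companies are given more to spend on, so that all prices stay nearly equal.

We first develop the components. Throughout, $L\ge3$, and we may assume $\varepsilon<\max_r|s_r-1/R|$.

### 4.1 The response of one node

Fix a positive probability vector $p$, called the *base*, and put $f=\mathbf 1-p$. For $\langle u\rangle=0$ define

$$\Pi_\rho(u)_r=\max\{u_r-Xp_r,\,-(\rho+X)f_r\},\qquad \Gamma_\rho(u)_r=\max\{u_r-Yp_r,\,-\rho f_r\}.$$

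Here $X,Y\ge0$ are the unique numbers that make the entries sum to zero. For $\Gamma_\rho$ we require $\rho>0$. Both maps are locally Lipschitz in $(u,\rho,p)$. The map $\Gamma_\rho$ is an oblique projection of the kind used in Skorokhod problems [10].

We say that $\Gamma_\rho(u)$ has *contact set* $U$ if the second argument of the maximum is strictly larger for $r\in U$, and the first is strictly larger for $r\notin U$. This property persists under small perturbations.

**Lemma 4 (Linearized response).** *The following hold uniformly for parameters in compact sets.*

*i) Suppose $g=\mathbf 1-\varphi(\mu)=p+O(h)$, $\tau(\mu)=1-h\eta$, $\alpha_i=1-h\theta$ and $\beta_i=g+hu$. Then*

$$q_i=g+h\Pi_{\eta+\theta}(u)+O(h^2),\qquad x_i=h\hat x+O(h^2),$$

*where $\hat x$ is the unique solution of*

$$\hat x_r=\big(e_r+(1-2f_r)\langle\hat x\rangle\big)^+,\qquad e=-u-(\eta+\theta)f.\tag{4}$$

*If $\theta=O(h)$, then $e=(\mathbf 1-\beta_i-\mu)/h+O(h)$.*

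*ii) The map $\Pi_\rho$ is nonexpansive in $\ell_1$. For $\rho>0$, its $K$-th iterate is $\Pi_\rho^K(u)=\Gamma_{\rho+X_K}(u)$, where $X_K\ge0$ tends to zero exponentially in $K$.*

*Proof.* i) Substitute $T_i=1+hX$ in (2). For bounded $X$, the $r$-th entry becomes

$$g_r+h\max\{u_r-Xp_r,\,-(\eta+\theta+X)f_r\}+O(h^2).$$

Each maximum decreases in $X$ at rate at least $p_{\min}=\min_rp_r$, so the root is determined to within $O(h)$. Then $\hat x=\Pi_{\eta+\theta}(u)-u+Xp$ has sum $X$, and (4) is a rewriting of the definition of $\Pi$. The last assertion follows from $\mathbf 1-g=\tau\mu$.

ii) If $u,u'$ have roots $X\ge X'$, then $\Pi_\rho(u)_r-\Pi_\rho(u')_r\le(u_r-u'_r)^+$. Both differences sum to zero, which gives nonexpansiveness.

Let $X_k$ be the root at step $k$. The entries of the $k$-th iterate are at least $-(\rho+X_k)f_r$. Using the value $X_k$ again would therefore raise no entry, so $X_{k+1}\le X_k$. Induction now gives

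$$\Pi_\rho^K(u)_r=\max\{u_r-(X_1+\dots+X_K)p_r,\,-(\rho+X_K)f_r\}.$$

At step $k+1$, entry $r$ rises by at most $(X_k-X_{k+1})f_r$, while any nonnegative entry falls by at least $p_{\min}X_{k+1}$. Hence $p_{\min}X_{k+1}\le(R-1)(X_k-X_{k+1})$, which gives exponential decay. ∎

For a nonempty set $U$ of companies, define the matrix $M_U(f)$ by

$$(M_U(f)e)_r=e_r+\frac{(1-2f_r)\langle e\rangle_U}{2\langle f\rangle_U-|U|+1}\quad(r\in U),\qquad (M_U(f)e)_r=0\quad(r\notin U).$$

The vector $\hat x=M_U(f)e$ solves (4) whenever it is positive on $U$ and $e_r+(1-2f_r)\langle\hat x\rangle\le0$ off $U$. We also write $\chi_U(f)=M_U(f)f$, so that

$$\chi_U(f)_r=\frac{\langle f\rangle_U-(|U|-1)f_r}{2\langle f\rangle_U-|U|+1}>0\qquad(r\in U).$$

### 4.2 Four types of stages

The prices will move among four types. Each type $a$ has a *special class* and a vector $\psi^a$, which is constant on classes and zero on $V_4,\dots,V_L$.

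| Type $a$ | $\psi^a$ on $(V_1,V_2,V_3)$ | Special class |
|---|---|---|
| I | $(0,0,0)$ | $V_1$ |
| II | $(1,-3,2)$ | $V_3$ |
| III | $(0,-3,3)$ | $V_1$ |
| IV | $(1,-1,0)$ | $V_2$ |

For a class $V$, an *initial set outside $V$* is the union of the $k$ richest classes other than $V$, where $1\le k\le L-1$. Let $\mathcal U_a$ consist of the special class of $a$ and all initial sets outside it. These will be the sets of companies that seed the populations at a stage of type $a$.

Given weights $n_U>0$, write $M_a(f)=\sum_{U\in\mathcal U_a}n_UM_U(f)$. For $\langle f\rangle=R-1$, let

$$\mathrm{Pr}_fv=v-\frac{\langle v\rangle}{R-1}f,$$

which is the derivative of $\varphi$ at $f$. The next lemma shows that the budgets can be absorbed at nearly equal prices, in a stable way.

**Lemma 5 (Stable balance of the budgets).** *There are weights $n_U>0$ and a positive probability vector $p^*$, with $\|p^*-\mathbf 1/R\|<\varepsilon/2$, that is constant on classes and strictly decreasing from $V_1$ to $V_L$, such that the following hold at $f^*=\mathbf 1-p^*$.*

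*i) For every type $a$, the matrix $M_a(f^*)$ is invertible. The vectors $\chi_U(f^*)$, $U\in\mathcal U_a$, form a basis of the vectors constant on classes, and $s=\sum_{U\in\mathcal U_a}b^0_{aU}\chi_U(f^*)$ with all $b^0_{aU}>0$.*

*ii) On the hyperplane $\langle f\rangle=R-1$, the vector field*

$$\Phi^0(f)=\mathrm{Pr}_f\,M_{\rm I}(f)^{-1}\Big(\sum_{U\in\mathcal U_{\rm I}}b^0_{{\rm I}U}\chi_U(f)-s\Big)$$

*has a Hurwitz Jacobian at its zero $f^*$.*

*Proof.* First take $p^*=\mathbf 1/R$, and put $d_U=1+|U|(1-2/R)$. On $\mathbb R^U$,

$$M_U=I-\frac{1-2/R}{d_U}\mathbf 1_U\mathbf 1_U^\top.$$

This matrix is symmetric positive definite, and $M_U\mathbf 1_U=\mathbf 1_U/d_U$. Each family $\mathcal U_a$ covers all companies, so $M_a$ is positive definite. Each $\chi_U$ is a positive multiple of $\mathbf 1_U$. These indicators form the required basis, and $s$ has positive coefficients because it decreases strictly across classes. This proves i) at the uniform vector.

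On $\mathbb R^U$, the Jacobian of $\chi_U$ is

$$-\frac{|U|-1}{d_U}I+\Big(\frac1{d_U}-\frac{2(1-1/R)}{d_U^2}\Big)\mathbf 1_U\mathbf 1_U^\top.$$

Its eigenvalues are $-(|U|-1)/d_U^2$ on $\mathbf 1_U$ and $-(|U|-1)/d_U$ on the orthogonal complement. So the Jacobian of $\sum_Ub^0_{{\rm I}U}\chi_U$ is $-A$, with $A$ symmetric positive semidefinite. The complement of $V_1$ belongs to $\mathcal U_{\rm I}$ and has at least two elements. Hence the kernel of $A$ is trivial if $|V_1|\ge2$, and is spanned by $\mathbf 1_{V_1}$ otherwise. In both cases the quadratic form of $A$ is positive definite on $\mathbf 1^\perp$.

Take $n_U=d_U$ for $V_1$ and its complement, and $n_U=\iota$ for all other sets. At $\iota=0$, the matrix $M_{\rm I}$ is still positive definite, and it fixes $\mathbf 1$. It therefore commutes with $\mathrm{Pr}_{f^*}$, which is the orthogonal projection onto $\mathbf 1^\perp$. The Jacobian of $\Phi^0$ is then minus a product of two positive definite operators on $\mathbf 1^\perp$, so its eigenvalues are negative.

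These properties persist under small perturbations. Choose $\iota>0$ small, and then move $p^*$ slightly from $\mathbf 1/R$ toward $s$. ∎

Fix these choices. Define $G^a_r=f^*_r(\psi^a_r-\bar\psi^a)$, where the scalar $\bar\psi^a$ makes $\langle G^a\rangle=0$. In particular, $G^{\rm I}=0$.

**Lemma 6 (Selecting a set of companies).** *Take the base $p^*$, and let $\eta>0$ be small enough. For every type $a$ and every $U\in\mathcal U_a$, there are a type $b\ne a$ and a vector $u$ such that $\Gamma_\eta(u)$ has contact set $U$, and $u$ has one of the forms*

$$\text{(push)}\quad u=G^b-G^a+\Pi_{\eta+\theta'}(G^a-G^b),\qquad\theta'>0,$$

$$\text{(blend)}\quad u=\vartheta\,(G^b-G^a),\qquad0<\vartheta<1.$$

*Proof.* Write $p,f$ for $p^*,f^*$. Write $a\to_Vb$ if $(G^b-G^a)_r/f_r$, or equivalently $(\psi^b-\psi^a)_r$, is maximal exactly on the class $V$. The table gives

$${\rm I}\to_{V_1}{\rm IV},\quad{\rm III}\to_{V_1}{\rm II},\quad{\rm I}\to_{V_3}{\rm II}\to_{V_3}{\rm III},\quad{\rm III}\to_{V_2}{\rm IV}\to_{V_2}{\rm I}.\tag{5}$$

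*If $a\to_Vb$, a push produces any initial set $U$ outside $V$.* Let $\rho_0=\max_r(G^b-G^a)_r/f_r>0$. For small $\xi>0$, put

$$\rho=\rho_0-\xi-\xi\,\frac{1/|V|-p_r}{f_r}\qquad(r\in V).$$

Substituting $X=\xi$ in the definition of $\Pi_\rho(G^a-G^b)$, the second argument is larger on $V$ and the first is larger off $V$. The resulting entries sum to zero. So the push with $\eta+\theta'=\rho$ gives

$$u=\xi\,(\mathbf 1_V/|V|-p).$$

The odds $p_r/f_r$ decrease strictly across classes. Choose $\sigma>0$, different from all of them, such that $U=\{r\notin V:p_r/f_r>\sigma\}$. Set

$$Z=\eta/\sigma,\qquad\xi=Z\langle p\rangle_V+\sum_{r\notin V}\min\{Zp_r,\eta f_r\}\le Z.$$

With $Y=Z-\xi$, the maxima defining $\Gamma_\eta(u)$ equal $-\min\{Zp_r,\eta f_r\}$ off $V$, are positive on $V$, and sum to zero. The contact set is therefore $U$. Since $\xi=O(\eta)$, a small $\eta$ makes $\xi$ small and $\theta'=\rho-\eta$ positive.

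*If $b\to_Va$, a blend produces $U=V$.* Take $\vartheta$ slightly above the value at which $\max_r(-u_r/f_r)=\eta$. By continuity of $Y$, the contact set is $V$. For small $\eta$ we have $\vartheta<1$.

By (5), each type has an outgoing arrow labeled by its special class. This gives all initial sets outside that class. For II and IV, the special class itself comes from a blend. For I and III, it is $V_1$, which is an initial set outside $V_3$ and outside $V_2$, respectively. ∎

### 4.3 Realizing a circuit by a social network

Let $h>0$ be small. A price sequence $\mu(t)$ defines

$$g(t)=\mathbf 1-\varphi(\mu(t)),\qquad\eta(t)=\frac{1-\tau(\mu(t))}h.$$

Call the sequence *regular* if, with fixed constants, $\mu(t)-\mu(t-1)=O(h)$, $\eta(t)=O(1)$, and the entries of $g(t)$ are positive and bounded away from zero.

A *circuit* is a finite directed acyclic graph with one source, whose signal at time $t$ is $g(t)$. The input $I(t)$ of any other vertex is a fixed convex combination, with positive weights, of its parents' signals at time $t-1$. A *relay* has signal $I(t)$. A *gate* with threshold $\theta>0$ has signal

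$$g(t)+h\,\Pi_{\eta(t)+\theta}\big((I(t)-g(t))/h\big),$$

computed with base $g(t)$. Thus every signal is a function of finitely many present and past prices. We also attach finitely many *populations*, each with a positive *mass*, to relays.

**Lemma 7 (Realization).** *Fix a circuit, its populations and the regularity constants. For every small $h$ there are arbitrarily large $\Lambda$ and connected networks with the following properties.*

*i) Each vertex of the circuit is a group of nodes. A population of mass $\varpi$ consists of $\lceil\Lambda\varpi/h\rceil$ leaves attached to its relay's group. All nodes have $\alpha_i\in[h^2,1)$, and leaves have $\alpha_i\ge1-h^2$.*

*ii) Both $Q$ and the total number of group nodes are at most $h\Lambda$.*

*iii) Suppose a regular sequence $(\mu(t'))_{t'\le t}$ agrees with the equilibrium prices for $1\le t'\le t$, and every group node is within $h^2$ of its signal at time $0$. Then at time $t$ every group node is within $O(h^2)$ of its signal, and every signal is within $O(h)$ of $g(t)$. The constants do not depend on $t$, $h$ or $\Lambda$.*

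*Proof.* By induction through the circuit, all inputs and signals are $g(t)+O(h)$. Hence there is a constant $\theta_\infty$ such that a gate with this threshold leaves the input of any relay unchanged.

Number the vertices $1,\dots,H$, with parents before children. For a large integer $D$, give each group $D^{H+1}$ cyclically indexed nodes. If vertex $v$ has a parent of weight $\pi$, join node $i$ of group $v$ to the nodes

$$i+1,\ \dots,\ i+\lceil\pi D^{H+1-v}\rceil$$

of the parent group. Put $\Lambda=D^{H+3/2}$, and distribute the leaves of each population as evenly as possible over its group. The graph is connected for large $D$. Set $\alpha_i=h^2$ at the source, $1-h\theta$ at gates, $1-h\theta_\infty$ at relays, and $1-1/D$ at leaves. Then i) and ii) hold for large $D$.

Fix $h$ and let $D\to\infty$. A node in a group $v>1$ has about $D^{H+1-v}\ge D$ neighbors in parent groups, $O(D^{H-v})$ in child groups, and $O(\sqrt D)$ among the leaves. For large $D$, its neighbor weights therefore agree with the circuit weights to within $h^2$.

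Source nodes are within $O(h^2)$ of $g(t)$ regardless of their neighbors. By Lemma 4, the error in any other group at time $t$ is at most $O(h^2)$ plus the largest error in its parent groups at time $t-1$. Induction through the acyclic circuit proves iii). ∎

### 4.4 The circuit

Choose a period $m$ and a word $\omega:\mathbb Z_m\to\{{\rm I,II,III,IV}\}$ with the following property:

$$\text{for all }j\ne j'\text{ and all types }b,b',\text{ some }d\text{ satisfies }\omega(j+d)=b,\ \omega(j'+d)=b'.\tag{6}$$

For each nonzero offset there are at least $m/3$ disjoint pairs of positions with that offset. So a random word fails with probability at most $16m(15/16)^{m/3}$, which is below $1$ for large $m$. Rotate the word so that $\omega(0)={\rm I}$.

A time $t=km+j$, with $0\le j<m$, has *round* $k$ and *phase* $j$. Fix $\eta$ from Lemma 6, and put

$$z_j^*=\eta f^*-G^{\omega(j)}.$$

The *nominal price* at phase $j$ is $f^*+hz^*_j$. It gives $g=p^*+hG^{\omega(j)}+O(h^2)$ and $\eta(t)=\eta+O(h)$.

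Let $K$ be a large integer. For each phase $j$ and each $U\in\mathcal U_{\omega(j)}$, take the type $b$ and the push or blend supplied by Lemma 6. A threshold $\theta_{jU}>0$ will be chosen below. For every $d\in\{1,\dots,m-1\}$ with $\omega(j+d)=b$, build a chain whose output at any time $t$ is obtained as follows.

1. Start with $g(t_0)$, where $t_0=t-Km$.
2. For a push, pass it through a gate of threshold $\theta'$ at time $t_0+d$. For a blend, replace it by $(1-\vartheta)g(t_0)+\vartheta g(t_0+d)$.
3. Pass the result through $K$ gates of threshold $\theta_{jU}$, at times $t_0+m,\dots,t_0+Km$.

Relays supply the delays. Let $B_{jU}(t)$ be the average of these outputs over $d$. The circuit does not change with time, but it singles out both the phase $j$ and the set $U$.

**Lemma 8 (Selecting a phase).** *There are $\delta,\nu>0$ with the following property. Suppose $\langle f\rangle=R-1$, $\|f-f^*\|\le\delta$ and $\theta_{jU}\le\delta$. Let the prices be periodic, equal to $f+hz_{j'}$ at each phase $j'$, where $\|z_{j'}-z^*_{j'}\|\le\delta$. For large $K$, and then small $h$, the vector*

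$$\big(\mathbf 1-B_{jU}(t)-\mu(t)\big)/h$$

*is bounded independently of $K$ and $h$. Its $r$-th entry is $\theta_{jU}f_r+O(K^{-4})$ if $t$ has phase $j$ and $r\in U$. In all other cases that entry is at most $-2\nu$.*

*Proof.* Let $t$ have phase $j'$, and put $\eta'=\langle z_{j'}\rangle/(R-1)$. All gates in step 3 see the same price. By Lemma 4(ii), as $h\to0$ the vector tends uniformly to the average over $d$ of

$$-\Gamma_{\eta'+\theta_{jU}+X_{K,d}}(u_d)-\eta'f.\tag{7}$$

Here the base is $\mathbf 1-f$, the number $X_{K,d}$ is exponentially small in $K$, and $hu_d$ is, to first order, the displacement in step 2.

Evaluate (7) at nominal prices with $\theta_{jU}=X_{K,d}=0$. All entries are nonpositive. If $j'=j$, every $u_d$ is the vector of Lemma 6, so the contact set is $U$ and the entries off $U$ are negative. If $j'\ne j$, then (6) gives a chain with $\omega(j'+d)=\omega(j')$; here $d\ne0$ because $b\ne\omega(j)$. For that chain $u_d=0$, so every entry of the average is at most $-\eta f^*_r/m$.

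By continuity, these strict inequalities and contact sets persist for small $\delta$ and large $K$. On the contact set, (7) equals $(\theta_{jU}+X_{K,d})f_r$. ∎

Decrease $\delta$ if necessary, so that every $M_a(f)$ is invertible for $\|f-f^*\|\le\delta$. Write $M_j=M_{\omega(j)}$. From now on, sums over $U$ at phase $j$ run over $\mathcal U_{\omega(j)}$.

*Thresholds.* Let $N$ be large, and put $\lambda=N^{-2}$. Define $b_{jU}$, $\theta_{jU}$, $v_j$ and $\Phi$ by

$$\sum_Ub_{jU}\chi_U(f^*)=s+\lambda NM_j(f^*)z^*_j,\qquad\theta_{jU}=\frac{b_{jU}}{(1-\lambda)Nn_U},$$

$$v_j(f)=\frac1NM_j(f)^{-1}\Big(\sum_Ub_{jU}\chi_U(f)-s\Big),\qquad\Phi(f)=\mathrm{Pr}_fv_0(f).$$

The first equation is solvable by Lemma 5(i), and $b_{jU}=b^0_{\omega(j)U}+O(1/N)$. Thus $\theta_{jU}$ is positive, and both $\theta_{jU}$ and $v_j$ are $O(1/N)$. Also

$$v_j(f^*)=\lambda z_j^*,\qquad\Phi(f^*)=0.$$

Since $N\Phi\to\Phi^0$ in $C^1$, the Jacobian of $\Phi$ at $f^*$ is Hurwitz for large $N$. Finally, for large $N$ and $f=f^*$,

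$$M_U(f)\big((1-\lambda)\theta_{jU}f-v_j(f)\big)\ \text{ is positive on }U,\tag{8}$$

because it equals $b_{jU}\chi_U(f^*)/(Nn_U)+O(N^{-2})$.

*Slow averaging.* Put $\kappa=K^{-4}$ and $J=K^5$. For a sequence $S$, define

$$\overline S(t)=\sum_{d=1}^{J-1}\kappa(1-\kappa)^{d-1}S(t-dm)+(1-\kappa)^{J-1}S(t-Jm).$$

The weights sum to one, and $(1-\kappa)^J\le\kappa$ for large $K$. Direct subtraction gives

$$\overline S(t)-\overline S(t-m)=\kappa\big(S(t-m)-\overline S(t-m)\big)+(1-\kappa)^J\big(S(t-Jm)-S(t-Jm-m)\big).\tag{9}$$

*Populations.* Define

$$S_{jU}(t)=(1-\lambda)B_{jU}(t)+\lambda g(t-j).$$

The second term ties phase $j$ to phase $0$. Attach a population of mass $Nn_U$ to a relay whose signal at time $t-1$ is $\overline{S_{jU}}(t)$. Realize the whole circuit by Lemma 7, and set the budgets to $c=\Lambda s$.

### 4.5 Proof of Theorem 3

The remaining constants are chosen in the order $N,\varrho,K,h,\Lambda$. Constants in $O(\cdot)$ do not depend on $K,h,\Lambda,t$, and those in $O(1/N)$ do not depend on $N$ either. A term $o(1)$ tends to zero as $h\to0$ for fixed $K$, uniformly in $\Lambda$ and $t$.

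Since the Jacobian of $\Phi$ is Hurwitz, a quadratic Lyapunov function gives a norm $\|\cdot\|_*$ and a constant $a_1>0$ such that

$$\|f+\epsilon\Phi(f)-f^*\|_*\le(1-a_1\epsilon)\|f-f^*\|_*\tag{10}$$

for small $\epsilon>0$ and all $f$ near $f^*$ with $\langle f\rangle=R-1$. Choose $\varrho>0$ so small that, on the ball $\|f-f^*\|_*\le\varrho$, both (8) and (10) hold, $\|f-f^*\|\le\min\{\delta,\varepsilon/4\}$, and

$$\|v_j(f)-\lambda z_j^*-\Phi(f)\|\le\lambda\delta/4\qquad\text{for all }j.\tag{11}$$

For $t\le0$, define $\mu(t)$ to be the nominal price. This defines all signals at time $0$. Take any initial state in which every group node is at distance less than $h^2$ from its signal, and every leaf is at distance less than $h$ from $p^*$. These states form a nonempty open set. For $t\ge1$, let $\mu(t)$ be the equilibrium price.

For $t=km+j$, put

$$y(t)=\overline\mu(t),\qquad f^k=\varphi(y(km)),\qquad z(t)=\frac{y(t)-f^k}h,\qquad\zeta(t)=\frac{\mu(t)-y(t)}h.$$

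We prove by induction on $t$ that

- **(a)** $\|f^k-f^*\|_*\le\varrho$ and $\|z(t)-z^*_j\|\le\delta/2$;
- **(b)** $\|\zeta(t)-v_j(f^k)+\lambda z(t)\|\le K^{-1/2}$;
- **(c)** $\|\mu(t)-\mu(t-m)\|\le K^{-3}h$.

For $t\le0$, all left-hand sides vanish. Let $t\ge1$, and assume the bounds at all earlier times. They imply that the earlier prices are regular, with constants independent of $K$. They also imply $\|\zeta\|\le\delta/2$ at those times, for large $N$ and $K$.

**(1) The averaged prices satisfy (a).** By (9), (b) and (c),

$$y(t)=y(t-m)+\kappa h\big[v_j(f^{k-1})-\lambda z(t-m)+O(K^{-1/2})\big].\tag{12}$$

The same equation holds at time $km$. The vector $z((k-1)m)$ is parallel to $f^{k-1}$, and $\varphi$ is invariant under scaling. Applying $\varphi$ therefore gives, for small $h$,

$$f^k=f^{k-1}+\kappa h\big[\Phi(f^{k-1})+O(K^{-1/2})\big].\tag{13}$$

By (10),

$$\|f^k-f^*\|_*\le(1-a_1\kappa h)\varrho+\kappa h\,O(K^{-1/2})\le\varrho$$

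for large $K$. Subtracting (13) from (12) and using (11), we obtain

$$\|z(t)-z^*_j\|\le(1-\kappa\lambda)\frac\delta2+\kappa\Big(\frac{\lambda\delta}4+O(K^{-1/2})\Big)\le\frac\delta2.$$

**(2) The inputs of the leaves.** For a population $(j',U)$, define

$$E_{j'U}=(\mathbf 1-S_{j'U}-\mu)/h.$$

Consider a time $t'$ in a round $k'<k$. By (a) and (b), the periodic extension of the prices of round $k'$ satisfies the hypotheses of Lemma 8, with $f=f^{k'}$. By (c), the actual prices in rounds $k'-K,\dots,k'$ differ from this extension by at most $K^{-2}h$. A chain has at most $K+1$ gates, each nonexpansive in its input and Lipschitz in the price. So replacing actual prices by periodic ones changes $B_{j'U}(t')$ by at most $h(O(1/K)+o(1))$.

We now use

$$E_{j'U}(t')=(1-\lambda)\frac{\mathbf 1-B_{j'U}(t')-\mu(t')}h+\lambda\frac{\varphi(\mu(t'-j'))-\mu(t')}h.$$

The last term is $O(1/N)$, and $E_{j'U}(t')=O(1)$. Average over $t'=t-dm$. For fixed $K$, all prices in the averaging window differ by a bounded multiple of $h$. Hence $f^{k'}=f^k+o(1)$ on this window. By Taylor's formula, the average of $\varphi(\mu((k-d)m))$ is $f^k+h\,o(1)$. Lemma 8 now gives, for small $h$,

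$$\overline{E_{jU}}(t)_r=(1-\lambda)\theta_{jU}f^k_r-\lambda z(t)_r+O(1/K)\qquad(r\in U),\tag{14}$$

$$\overline{E_{j'U}}(t)_r\le-\nu\qquad(j'\ne j\text{ or }r\notin U).\tag{15}$$

By Lemma 7(iii), every leaf $i$ of population $(j',U)$ satisfies

$$\mathbf 1-\beta_i=y(t)+h\big(\overline{E_{j'U}}(t)+o(1)\big).$$

**(3) The equilibrium price satisfies (b).** Put

$$\hat\zeta(t)=\frac1NM_j(f^k)^{-1}\Big(N\sum_Un_UM_U(f^k)\overline{E_{jU}}(t)-s\Big).$$

The matrix $M_U$ reads only the entries in $U$, so (14) gives

$$\hat\zeta(t)=v_j(f^k)-\lambda z(t)+O(1/K).\tag{16}$$

Consider the responses to a trial price $y(t)+h\zeta$, with $\zeta$ in a small fixed closed ball around $\hat\zeta(t)$. Up to $h\,o(1)$, the spending on a leaf is $h\hat x$, where $\hat x$ solves (4) with $f=f^k$ and $e=\overline{E_{j'U}}(t)-\zeta$.

If $j'\ne j$, then $e$ is negative by (15), since $\zeta=O(1/N)$. Thus $\hat x=0$. If $j'=j$, then $M_U(f^k)e$ is positive on $U$ by (8), (14) and (16). Its sum is $O(1/N)$, while $e_r\le-\nu+O(1/N)$ off $U$. Thus $\hat x=M_U(f^k)e$.

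By Lemma 7(ii), the spending on quality and on group nodes is $O(h\Lambda)$. The vector of total spending, divided by $\Lambda$, is therefore

$$\Sigma(\zeta)=s-NM_j(f^k)\big(\zeta-\hat\zeta(t)\big)+o(1).$$

The continuous map $\zeta\mapsto\zeta+(NM_j(f^k))^{-1}(\Sigma(\zeta)-s)$ equals $\hat\zeta(t)+o(1)$, so it maps the ball into itself. By Brouwer's theorem it has a fixed point. There all budgets are exhausted and $g$ is positive. By Lemma 1, this is the unique equilibrium. Hence

$$\zeta(t)=\hat\zeta(t)+o(1),\tag{17}$$

and (16) proves (b).

**(4) The prices satisfy (c).** Suppose $t>m$. By (12) and (13), both $y(t)-y(t-m)$ and $f^k-f^{k-1}$ are $O(\kappa h)$. Since $E_{jU}$ is bounded, (9) gives

$$\overline{E_{jU}}(t)-\overline{E_{jU}}(t-m)=O(\kappa).$$

So $\hat\zeta(t)-\hat\zeta(t-m)=O(\kappa)$. Using (17) at both times,

$$\|\mu(t)-\mu(t-m)\|\le h\big(O(K^{-4})+o(1)\big)\le K^{-3}h.$$

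If $1\le t\le m$, all averages involve only nominal prices. Then $y(t)=\mu(t-m)$, $f^k=f^*$ and $z(t)=z^*_j$. Lemma 8 applies directly, so the errors in (14) and (16) are $O(K^{-4})$. Since $v_j(f^*)=\lambda z^*_j$, we get $\zeta(t)=O(K^{-4})+o(1)$, which again proves (c). This completes the induction.

**(5) The trajectory.** By Lemmas 4 and 7, at every time $t\ge1$ each node is within $o(1)$ of $g(t)=\mathbf 1-f^k+O(h)$. The choices of $p^*$ and $\varrho$ give $|p_{ir}(t)-1/R|<\varepsilon$ for small $h$. The same bound holds at $t=0$.

If $P(t)$ converged, its limit would be a fixed point, by continuity of the update. Theorem 2(i) would then give $p_i(t)\to s$, contradicting $\varepsilon<\max_r|s_r-1/R|$.

Finally, fix $h$ and let $\Lambda\to\infty$. Then $n\to\infty$, the ratio $n/\Lambda$ stays bounded, and $\alpha_i\ge h^2$. Since $C=\Lambda$, this provides $a_0$. ∎

### 4.6 Interpretations of Theorems 2 and 3

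*a) Classification of budget shares:* For a given $s$, the budget-share law holds for every network, open-mindedness vector, total budget and initial state if and only if $s$ has at most two distinct entries. For three companies, this means that two budgets must be equal.

*b) What a larger budget guarantees:* Fix $s$ with $L\ge3$. Over all instances, the infimum of the richest company's long-run market share is exactly $1/R$. This holds whether the long-run share is measured by a lower limit, an upper limit, or time averages.

*c) Size of the threshold:* In Theorem 3, the right-hand side of (1) is at most $n\gamma/a_0$, while $c_r\ge a_0s_rn\gamma$. So the budget-share law of [1, Theorem 17] becomes false if that threshold is multiplied by a small enough positive constant, even for arbitrarily large networks. Theorem 2(iv) shows that the factor $1/\min_i\alpha_i$ can be replaced by an absolute constant.

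## 5 Conclusion

We have determined which budget shares obey the budget-share law on all networks without a large-budget assumption. With three or more distinct budgets, exact equilibrium play at every stage can almost erase the differences between the companies, although both the stage equilibrium and the fixed point are unique. The resulting share $1/R$ and the linear order of the budget threshold are both tight.

Our networks are large and specially designed, most of their individuals have open-mindedness close to $1$, and we have not estimated $a_0$. It remains open to find the best constant in the threshold, and to decide whether the same behavior occurs on small or bounded-degree networks.
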